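# Asymptotic Performance Analysis of the Weighted Subspace Algorithm with Nearly Equal Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

The weighted subspace algorithm (WSA) turns Oja's subspace rule into an eigenvector estimator by means of unequal weights. Its first-order analysis predicts that the rotation error inside the dominant subspace vanishes as the weights become equal, although equal weights do not identify the eigenvectors at all. We resolve this by letting the step size $\gamma$ and the spread $\varepsilon$ of the weights tend to zero together. Throughout, the inputs are independent and Gaussian, the dominant eigenvalues are simple, and the algorithm starts at the true eigenvectors and runs for a time at most polynomial in $1/\gamma$.

For $\varepsilon\ge\gamma^\alpha$ with $\alpha<2$, the steady-state rotation error is asymptotically Gaussian. Its variance is the sum of explicit terms in $\gamma\varepsilon$ and $\gamma^2/\varepsilon$, so the best spread is of order $\sqrt\gamma$. For $\varepsilon$ of order $\gamma^2$, the basis diffuses on the orthogonal group. We also prove that no rotation of the basis of Oja's rule computed from its past outputs has mean square error asymptotically below $c_*\gamma^{3/2}$, for an explicit constant $c_*$. The tuned WSA matches this constant for two eigenvectors, and a variant with pairwise weights matches it for any number.

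## 1 Introduction

Oja's subspace rule, or subspace network learning (SNL) algorithm [2], estimates an arbitrary orthonormal basis of the dominant eigenspace of a covariance matrix. The WSA [3] selects the eigenvectors among these bases through weights $\beta_1<\dots<\beta_r$. Delmas and Alberge [1] computed its asymptotic covariance for fixed weights and a small constant step size $\gamma$. The influence of the weights on such asymptotic distributions was examined further in [4].

A remark in [1], around Eq. (3.45), records a curious fact. As the weights tend to one, the part of the covariance that describes errors inside the dominant subspace tends to zero. Yet the algorithm then becomes the SNL algorithm. The only cost identified in [1] is slower convergence. This suggests that a patient user could separate the eigenvectors arbitrarily well at a given step size. We ask how close to one the weights should really be, and whether any other way of orienting the basis from the network outputs does better.

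The usual theory of motion along a manifold of equilibria [5], [6] concerns about $\gamma^{-2}$ iterations, which is too short to see the effect that matters here. The closest earlier work is that of Pashakhanloo [8], which builds on [7]. By a formal diffusion approximation supported by simulations, he found that the SNL basis undergoes a rotational diffusion at a rate of order $\gamma^3$. That phenomenon and its exponent are his. We derive its coefficient rigorously, determine how it competes with the weights, and show that the resulting error cannot be removed by processing the outputs. To our knowledge, the joint limit, the optimal weights and the lower bound are new. The proofs use two classical devices, perturbed test functions [9] and Le Cam's change of measure [10, Ch. 6].

Section 2 presents the algorithms. Section 3 states and discusses three theorems, which are proved in the Appendices. Section 4 evaluates the formulas on the example of [1].

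We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean or Frobenius norm and inner product, and $\odot$ for the entrywise product. The functions $\sinh$ and $\cosh$ act entrywise. The notation $f\sim g$ means $f/g\to1$, and $O(\gamma^\infty)$ means $O(\gamma^N)$ for every $N$. All limits are taken as $\gamma\to0$, with the covariance matrix fixed.

## 2 The algorithms under study

### 2.1 General structure

Let $x_0,x_1,\dots$ be independent $\mathcal N(0,R_x)$ vectors of $\mathbb R^n$. Let $2\le r<n$, and suppose that $R_x$ has eigenvalues
$$\lambda_1>\dots>\lambda_r>\lambda_{r+1}\ge\dots\ge\lambda_n>0$$
with orthonormal eigenvectors $v_1,\dots,v_n$. Put $W_*=(v_1,\dots,v_r)$, $W_\perp=(v_{r+1},\dots,v_n)$, $\Lambda=\mathrm{Diag}(\lambda_1,\dots,\lambda_r)$ and $M=\mathrm{Diag}(\lambda_{r+1},\dots,\lambda_n)$. The indices $i,j$ range over $1,\dots,r$, and $k$ ranges over $r+1,\dots,n$.

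The estimate is $W_t=(w_{t,1},\dots,w_{t,r})$ and the output is $y_t=W_t^Tx_t$. Fix a skew-symmetric matrix $b$ with $b_{ij}>0$ for $i<j$, put $\varepsilon_{ij}=\varepsilon b_{ij}$, and consider
$$w_{t+1,j}=w_{t,j}+\gamma\Big[I-\sum_i e^{\varepsilon_{ij}}w_{t,i}w_{t,i}^T\Big]x_tx_t^Tw_{t,j}.\tag{2.1}$$
The WSA is the case $\varepsilon_{ij}=\log(\beta_j/\beta_i)$. We call the general case the *pairwise WSA*. The two coincide when $r=2$. For $\varepsilon=0$ we obtain the SNL algorithm
$$W_{t+1}=\Phi(W_t,x_t),\qquad \Phi(W,x)=W+\gamma(I-WW^T)xx^TW.$$

Our subject is the steady state, so **we always take $W_0=W_*$**. The recursion is cubic and its inputs are unbounded, so **we only consider times $t=t(\gamma)\le\gamma^{-N}$**, with $N$ arbitrary but fixed.

### 2.2 Decomposition of the error

Let $W_*^TW_t=H_tQ_t$ be a polar decomposition, with $Q_t$ orthogonal. Then $W_*Q_t$ is the orthonormal basis of the dominant subspace nearest to $W_t$. We call $Q_t-I$ the *rotation error*. The rest of the error is described by
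$$K_t=W_\perp^TW_tQ_t^T,\qquad S_t=Q_t(W_t^TW_t-I)Q_t^T,$$
which measure the tilt of the subspace and the deviation from orthonormality.

### 2.3 Two-stage estimators

A natural competitor of the WSA runs the SNL algorithm and then diagonalizes its outputs. We call a *two-stage estimator* any matrix $W_tG_t$, where $W_t$ is the SNL iterate and $G_t$ is an orthogonal matrix depending measurably on $y_0,\dots,y_{t-1}$. This function may have unlimited memory and may use knowledge of $\gamma$ and $R_x$. The rotation error of the estimator is $Q_tG_t-I$.

Since $\Phi(WG,x)=\Phi(W,x)G$ for orthogonal $G$, one example is the recursion
$$W_{t+1}=\Phi(W_t,x_t)\exp\big(-\gamma\sinh(\varepsilon b)\odot y_ty_t^T\big).\tag{2.2}$$

## 3 Asymptotic performance analysis

### 3.1 A short review of the limit theorems used

In (R1) and (R2), the sum of the fourth moments of the increments is assumed to tend to zero.

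**(R1)** [11, Ch. 3], [12, Th. 7.1.4]. If the summed conditional covariances of an array of martingale differences converge in probability to a constant matrix $C$, then the sum converges in law to $\mathcal N(0,C)$. If they converge to $\tau C$ at each rescaled time $\tau$, then the partial sums converge to a Brownian motion.

**(R2)** [12, Th. 7.4.1]. Let $f,g$ be Lipschitz, and let the processes $X^\gamma$ have a common initial value. Suppose that the summed conditional means and covariances of their increments differ by $o_P(1)$, locally uniformly in time, from $\int f(X^\gamma)d\tau$ and $\int gg^T(X^\gamma)d\tau$. Then $X^\gamma$ converges in law to the solution of $dX=f(X)d\tau+g(X)dB$.

**(R3)** [13, Th. 2.2]. Suppose that adapted pairs $(Z^\gamma,B^\gamma)$ converge in law to $(Z,B)$, and that the $B^\gamma$ are martingales with uniformly bounded second moments. Then the Itô integrals $\int Z^\gamma dB^\gamma$ converge jointly with them to $\int Z\,dB$.

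**(R4)** [14]. Let $Z,B$ be independent Brownian motions started at zero, with variances $q$ and $1$ per unit time, and let $dY=cZ\,d\tau+dB$ with $c>0$. The conditional variance of $Z(L)$ given $Y$ on $[0,L]$ is $(\sqrt q/c)\tanh(c\sqrt q\,L)$.

### 3.2 Asymptotic distribution for nearly equal weights

At an equilibrium, an SNL update tilts the subspace without rotating the basis. Successive tilts do not commute, however, and they leave a small rotation behind. Its strength is governed by
$$\kappa_{ij}=\sum_{k>r}\frac{\lambda_k^2}{2(\lambda_i+\lambda_j-2\lambda_k)}.\tag{3.1}$$
For $i<j$, define
$$\sigma_{ij}^2=\frac{\lambda_i\lambda_j}{2(\lambda_i-\lambda_j)}\Big(\gamma\varepsilon_{ij}+\frac{\gamma^2\kappa_{ij}}{\varepsilon_{ij}}\Big).\tag{3.2}$$

**Theorem 1.** *In (2.1), let $\varepsilon\to0$ with $\varepsilon\ge\gamma^\alpha$ for some fixed $\alpha<2$, and let $\gamma\varepsilon t\to\infty$.*

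*(i) The variables*
$$\frac{v_i^Tw_{t,j}}{\sigma_{ij}}\quad(i<j),\qquad \Big(\frac{\gamma\lambda_i\lambda_k}{2(\lambda_i-\lambda_k)}\Big)^{-1/2}v_k^Tw_{t,i}\quad(i\le r<k)$$
*converge jointly in law to independent standard Gaussian variables.*

*(ii) The rotation error satisfies $\mathrm E|Q_t-I|^2\sim2\sum_{i<j}\sigma_{ij}^2$.*

*(iii) The deviation from orthonormality satisfies*
$$\mathrm E\min\big(1,|W_t^TW_t-I|^2\big)\sim\frac r4(\mathrm{Tr}M)^2\gamma^2+\gamma\sum_{i<j}\frac{\lambda_i\lambda_j}{\lambda_i+\lambda_j}\,\varepsilon_{ij}^4.\tag{3.3}$$

*Parts (i) and (ii) also hold for (2.2).*

### 3.3 Loss of the individual eigenvectors

Expression (3.2) is of order one when $\varepsilon$ is of order $\gamma^2$. The Gaussian description is then replaced by the following one.

**Theorem 2.** *In (2.1), let $\varepsilon=\chi\gamma^2$ with $\chi\ge0$ fixed. On bounded intervals of $\tau$, the process $Q_{\lfloor\tau/\gamma^3\rfloor}$ converges in law to the solution of the Stratonovich equation*
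$$dQ=(\circ\,d\mathcal Z)\,Q-\chi\,Q\,(b\odot Q^T\Lambda Q)\,d\tau,\qquad Q(0)=I.\tag{3.4}$$
*Here $\mathcal Z$ is skew-symmetric, and its entries $\mathcal Z_{ij}$, $i<j$, are independent Brownian motions with variances $\lambda_i\lambda_j\kappa_{ij}$ per unit time.*

For $r=2$, write $Q_{11}=\cos\theta$ and $Q_{12}=\sin\theta$. Then (3.4) becomes
$$d\theta=-\tfrac12\chi b_{12}(\lambda_1-\lambda_2)\sin2\theta\,d\tau+d\mathcal Z_{12}.$$
Its invariant density is proportional to $\exp\big(\chi b_{12}(\lambda_1-\lambda_2)\cos2\theta/(2\lambda_1\lambda_2\kappa_{12})\big)$.

### 3.4 A lower bound for all two-stage estimators

Expression (3.2) is smallest at
$$\varepsilon_{ij}=\sqrt{\gamma\kappa_{ij}}.\tag{3.5}$$
For these weights, Theorem 1 gives
$$\mathrm E|Q_t-I|^2\sim c_*\gamma^{3/2},\qquad c_*=2\sum_{i<j}\frac{\lambda_i\lambda_j\sqrt{\kappa_{ij}}}{\lambda_i-\lambda_j}.\tag{3.6}$$

**Theorem 3.** *If $\gamma^{3/2}t\to\infty$, every family of two-stage estimators satisfies*
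$$\liminf_{\gamma\to0}\ \gamma^{-3/2}\,\mathrm E|Q_tG_t-I|^2\ \ge\ c_*.$$
*Equality holds for (2.2) with the weights (3.5).*

### 3.5 Analysis of the results

First, the term in $\gamma\varepsilon$ of (3.2) is the small-spread form of the covariance in [1]. The term in $\gamma^2/\varepsilon$ is invisible when $\gamma\to0$ at fixed weights, and it alone depends on the minor eigenvalues. Four scales appear.

| Order of $\varepsilon$ | What happens at this scale |
|---|---|
| $\gamma^{1/4}$ | The two terms of (3.3) balance. The $\gamma^2$ law reported from simulations in [1] fails for larger spreads. |
| $\gamma^{1/2}$ | The rotation error is smallest. |
| $\gamma$ | The rotation error is as large as the tilt. The limit [1, Eq. (3.45)] requires $\varepsilon/\gamma\to\infty$. |
| $\gamma^2$ | The columns no longer stay near the eigenvectors. |

Second, the optimally weighted recursion (2.1) stores nothing but $W_t$, yet it matches the best processing of the whole SNL output history. For $r=2$, it is the ordinary WSA with $\beta_2/\beta_1=\exp\sqrt{\gamma\kappa_{12}}$. For $r\ge3$, the ordinary WSA imposes $\varepsilon_{13}=\varepsilon_{12}+\varepsilon_{23}$. This contradicts (3.5), because $\kappa_{13}<\kappa_{23}$. The ordinary WSA then reaches the order $\gamma^{3/2}$, but pairwise weights are needed to reach $c_*$.

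Finally, the total error of $W_t$ still has variance of order $\gamma$ at the optimum, because of the tilt. The gain is in the decorrelation of the outputs. Appendix A shows that, under the hypotheses of Theorem 1, the conditional covariance of outputs $i$ and $j$ is $(\lambda_i-\lambda_j)(Q_t)_{ij}+o_P(\sigma_{ij})$. The price is a relaxation time of order $\gamma^{-3/2}$. Spreads below (3.5) are both slower and less accurate.

## 4 Numerical illustration

The figures below are evaluations of the asymptotic formulas, not simulations. We take the example of [1], namely $r=2$ and $R_x=\mathrm{Diag}(1.75,1.5,0.5,0.25)$. Then $\kappa_{12}=0.0669$ and $c_*=5.43$. For $\gamma=0.005$, we obtain the following values.

| $\beta_2/\beta_1$ | First term of $2\sigma_{12}^2$ | $2\sigma_{12}^2$ |
|---|---|---|
| $1/0.9$ | $5.5\times10^{-3}$ | $5.7\times10^{-3}$ |
| $1.018$ (optimal) | $9.6\times10^{-4}$ | $1.9\times10^{-3}$ |
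| $1.001$ | $5.2\times10^{-5}$ | $1.8\times10^{-2}$ |

For weights in the ratio $0.9$, expression (3.3) is $0.28\gamma^2+1.0\times10^{-4}\gamma$. The quadratic term is the larger one for $\gamma>3.5\times10^{-4}$, which would account for the slope observed in [1].

## 5 Conclusion

For independent Gaussian inputs, the weights of the WSA should differ by an amount of order $\sqrt\gamma$ when the aim is steady-state separation of the eigenvectors. The remaining mean square rotation error is of order $\gamma^{3/2}$. With pairwise weights, its constant equals the best one achievable from the outputs of Oja's rule. We have not treated acquisition from a distant initial value, or dependent or non-Gaussian inputs.

## A Preliminary lemmas

### A.1 Local characterization of one iteration

We work in the eigenbasis and write $x=\binom uz$, where $u$ and $z$ have covariances $\Lambda$ and $M$. Then
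$$W=XQ,\qquad X=\binom HK,\qquad H=(I+S-K^TK)^{1/2}.$$
For small $\delta$, the triple $(K,S,Q)$ gives analytic coordinates on the region $|K|,|S|\le2\delta$. Multiplying $W$ on the right by an orthogonal $G$ changes $Q$ into $QG$ and leaves $K,S$ unchanged.

Put $a_{ki}=\lambda_i-\lambda_k$, and define skew-symmetric matrices $\varphi$ and $m$ by
$$\varphi_{ij}=\frac{\lambda_j-\lambda_i}2\Big[\sum_k\frac{K_{ki}K_{kj}}{a_{ki}+a_{kj}}-\frac{S_{ij}}{\lambda_i+\lambda_j}\Big],\qquad m_{ij}=\gamma\sum_kz_k\frac{a_{kj}K_{kj}u_i-a_{ki}K_{ki}u_j}{a_{ki}+a_{kj}}.$$
We also set
$$\tilde Q=e^\varphi Q,\qquad\Theta=\tilde Q-I,\qquad\mu=|K|^2+|S|+\gamma,$$
$$A=\sinh(\varepsilon b)\odot yy^T,\qquad F=(\cosh(\varepsilon b)-1)\odot yy^T.$$
Thus $H-I$ and $\tilde Q-Q$ are $O(\mu)$, and (2.1) reads $W_+=\Phi(W,x)-\gamma W(A+F)$. The output covariance is
$$\Sigma=Q^T(H\Lambda H+K^TMK)Q=\tilde Q^T\Lambda\tilde Q+O(\mu).\tag{A.1}$$

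In this subsection, $x$ is replaced by zero when $|x|>\log(1/\gamma)$. This changes its moments by $O(\gamma^\infty)$. The bounds $O(\cdot)$ are uniform for $|K|,|S|\le\delta$ and $\varepsilon\le1$. Their constants do not depend on $\delta$, but may include a polynomial factor in $|x|$.

We assign *order* 1 to the entries of $K$, and order 2 to $\gamma$ and the entries of $S$. The *$i$th flip* is the map $(K,S)\mapsto(KJ,JSJ)$, where $J$ reverses the sign of coordinate $i$.

**Lemma 1.** *One iteration of (2.1) satisfies*
$$K_+-K=\gamma zu^T+O(\gamma\mu^{1/2}),\qquad \mathrm E(K_+-K)=-\gamma(K\Lambda-MK)+O\big(\gamma(\mu^{1/2}+\varepsilon)|K|+\gamma^2\big),\tag{A.2}$$
$$S_+-S=-\gamma(Suu^T+uu^TS)+\gamma^2|z|^2uu^T-2\gamma QFQ^T+O\big(\gamma(\mu^{1/2}+\varepsilon)(|S|+\gamma)\big),\tag{A.3}$$
$$\tilde Q_+=e^\omega\tilde Q-\gamma\tilde QA+\rho.\tag{A.4}$$
*Here $\omega$ is skew-symmetric, and*
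$$\omega=m+O(\gamma\mu),\qquad\mathrm E\omega=\gamma P+O(\gamma\mu^{5/2}),$$
$$\rho=O(\gamma\varepsilon^2+\gamma^2\varepsilon),\qquad\mathrm E\rho=O\big(\gamma\varepsilon^2(|\Theta|+\mu)+\gamma^2\varepsilon\big).$$
*Each $P_{ij}$ is a polynomial in $(K,S,\gamma)$, homogeneous of order 4 and odd under the $i$th flip. The same holds for (2.2), without the term in $F$.*

*Proof.* Suppose first that $\varepsilon=0$, and put $\hat y=X^Tx=Hu+K^Tz$. The upper block of $\Phi(X,x)$ is $H+\Delta$, where
$$\Delta=\gamma\big[(K^TK-S)u-HK^Tz\big]\hat y^T.$$
Its orthogonal polar factor $U$ satisfies
$$\log U=\tfrac12(\Delta-\Delta^T)+O(\mu|\Delta|+|\Delta|^2),$$
so $U-I=O(\gamma\mu^{1/2})$. We have the exact relations
$$Q_+=UQ,\qquad K_+=\big[K+\gamma(z-K\hat y)\hat y^T\big]U^T,$$
$$S_+=U\big[S-\gamma(S\hat y\hat y^T+\hat y\hat y^TS)+\gamma^2|x-X\hat y|^2\hat y\hat y^T\big]U^T.$$
These give (A.2) and (A.3). They also give (A.4) with $\rho=0$ and $\omega=\log(e^{\varphi_+}Ue^{-\varphi})$.

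The matrix $\omega$ is analytic in $(K,S,\gamma xx^T)$ and vanishes with its last argument. Its Taylor terms of order at least $d$ therefore sum to $O(\gamma\mu^{(d-2)/2})$. Since $\varphi$ has order 2, while $\log U$ and $\varphi_+-\varphi$ start at order 3, commutators start at order 5. Up to order 4, we thus have $\omega=\frac12(\Delta-\Delta^T)+\varphi_+-\varphi$.

The part of order 3 of $\omega_{ij}$ is
$$\frac\gamma2\sum_kz_k\Big[K_{kj}u_i-K_{ki}u_j+\frac{a_{kj}-a_{ki}}{a_{ki}+a_{kj}}(K_{kj}u_i+K_{ki}u_j)\Big]=m_{ij}.$$
For $i\ne j$, the parts of order 4 have the following means:

- $\frac\gamma2(\lambda_j-\lambda_i)(K^TK-S)_{ij}$ for $\frac12(\Delta-\Delta^T)_{ij}$;
- $-\gamma(a_{ki}+a_{kj})K_{ki}K_{kj}$ for the increment of $K_{ki}K_{kj}$;
- $-\gamma(\lambda_i+\lambda_j)S_{ij}$ for the increment of $S_{ij}$.

By the definition of $\varphi$, these cancel in $\mathrm E\omega_{ij}$.

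The substitution $(K,z)\mapsto(-K,-z)$ preserves $\omega$, so $\mathrm E\omega$ has no terms of odd order. Its first possible term is thus of order 6, and we call it $\gamma P$. A flip combined with $u\mapsto Ju$ changes $\omega$ into $J\omega J$. This gives the parity of $P$.

Now let $\varepsilon>0$. Expanding $W_+e^{\gamma A}$ gives
$$W_+=\big(\Phi(X,x)+\Xi\big)Qe^{-\gamma A},\qquad \Xi=-\gamma XQFQ^T+O(\gamma^2\varepsilon).$$
For (2.2), $\Xi=0$. Since $F$ has zero diagonal, (A.1) gives
$$\mathrm EF=O\big(\varepsilon^2(|\Theta|+\mu)\big).\tag{A.5}$$

Adding $\Xi$ changes any smooth function of $\Phi(X,x)$ by its differential at $X$ applied to $\Xi$, plus $O(\gamma^2\varepsilon)$. Applying this to $\tilde Q$ gives $\tilde Q_+=e^\omega\tilde Qe^{-\gamma A}+\rho$, with the stated bounds on $\rho$. Expanding $e^{-\gamma A}$ then yields (A.4).

Finally, replacing $X$ by $X(I-\gamma QFQ^T)$ changes $K$ by $O(\gamma\varepsilon^2|K|)$. It changes $S$ by $-2\gamma QFQ^T+O(\gamma\varepsilon^2|S|+\gamma^2\varepsilon)$. This proves (A.2) and (A.3). ∎

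### A.2 Moment bounds

We use a *guarded* algorithm. It updates with the truncated input, and it is reset to $W_*$ whenever the update would give $|K|>\delta$ or $|S|>\delta$. In the setting of Theorem 1, it is also reset when the update would give $|\Theta|>\delta$.

Let $\mathrm E_t$ denote expectation given $\mathcal F_t=\sigma(x_0,\dots,x_{t-1})$. We write $V_t=O_*(s)$ if $\sup_t\|V_t\|_{L^p}\le C_ps$ for every finite $p$ and all small $\gamma$.

**Lemma 2.** *Let $V_t$ be bounded and adapted, with $V_0=0$ and $|V_{t+1}|\le|V_t+d_t|$. Suppose that $\eta\to0$ and*
$$d_t=O_*(\sqrt\eta\,s),\qquad\langle V_t,\mathrm E_td_t\rangle\le-\eta|V_t|^2+O_*(\eta s^2).$$
*Then $V_t$ and $V_t+d_t$ are $O_*(s)$.*

*Proof.* For an integer $p\ge1$,
$$|V+d|^{2p}\le|V|^{2p}+2p|V|^{2p-2}\langle V,d\rangle+C(|V|^{2p-2}|d|^2+|d|^{2p}).$$
The inequalities of Hölder and Young give $\mathrm E|V_t+d_t|^{2p}\le(1-p\eta)\mathrm E|V_t|^{2p}+C'\eta s^{2p}$. Iterating proves the claim. ∎

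**Lemma 3.** *For $\delta$ small and $\varepsilon\to0$, the guarded algorithm satisfies $K=O_*(\sqrt\gamma)$ and $S=O_*(\gamma+\varepsilon^2)$. In the setting of Theorem 1, put*
$$\sigma^2=\gamma\varepsilon+\gamma^2/\varepsilon,\qquad s_0=\gamma+\varepsilon^2\sqrt\gamma.$$
*Then also $\Theta=O_*(\sigma)$ and $\mu=O_*(s_0)$.*

*Proof.* Let $dK,dS,d\Theta$ denote the increments before any reset. A reset sends $K,S,\Theta$ to zero, so it is allowed by Lemma 2.

By (A.2), $dK=O_*(\gamma)$ and $\langle K,\mathrm E_tdK\rangle\le-c\gamma|K|^2+C\gamma^2$. Hence $K=O_*(\sqrt\gamma)$.

By (A.3) and (A.5),
$$dS=O\big(\gamma(|S|+\gamma+\varepsilon^2)\big),\qquad\langle S,\mathrm E_tdS\rangle\le-2c\gamma|S|^2+C\gamma|S|\big(\gamma+\varepsilon^2(|\Theta|+\mu)\big).\tag{A.6}$$
Using only $dS=O_*(\gamma)$, Lemma 2 gives $S=O_*(\sqrt\gamma+\varepsilon^2)$. It follows that $dS=O_*(\sqrt\gamma\,s_0)$, and a second application gives $S=O_*(\gamma+\varepsilon^2)$.

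In the setting of Theorem 1, put $\eta=\gamma\varepsilon$, so that $\eta\sigma^2=\gamma^2(\varepsilon^2+\gamma)$. Orthogonality of $\tilde Q$ gives $\Theta+\Theta^T=O(|\Theta|^2)$. By (A.1),
$$\Sigma_{ij}=(\lambda_i-\lambda_j)\Theta_{ij}+O(|\Theta|^2+\mu)\qquad(i\ne j).$$
Set $g_{ij}=b_{ij}(\lambda_i-\lambda_j)>0$ for $i\ne j$, and $g_{ii}=1$. Then (A.4) yields
$$d\Theta=m-\eta\,b\odot uu^T+O\big(\gamma(\mu^{1/2}+\varepsilon)(|\Theta|+\mu^{1/2}+\varepsilon)\big),\tag{A.7}$$
$$\mathrm E_td\Theta=-\eta\,g\odot\Theta+O\big(\eta(|\Theta|^2+\varepsilon|\Theta|+\mu)+\gamma\mu^2\big).\tag{A.8}$$

The increments of $V=(\Theta,S)$ are therefore $O_*(\sqrt\eta\,\sigma)$. Write $\mu=|S|+\nu$, where $\nu=O_*(\gamma)$, and combine (A.6) with (A.8). For small $\varepsilon$ and $\delta$, the terms $C\eta|\Theta||S|$ and $C\gamma|\Theta||S|^2$ are absorbed by the negative terms in $\eta|\Theta|^2$ and $\gamma|S|^2$. Young's inequality leaves
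$$\langle V,\mathrm E_tdV\rangle\le-c\eta|V|^2+C(\gamma\nu^2+\gamma^2\nu^4/\eta).$$
Since $\eta\ge\gamma^3$, the last term is $O_*(\gamma^3)$, and $\gamma^3\le\eta\sigma^2$. Hence $V=O_*(\sigma)$.

Finally, $\varepsilon^2\sigma\le\sqrt\varepsilon\,s_0$. One more application of Lemma 2 to (A.6) gives $S=O_*(s_0)$. ∎

In each of the three theorems, the guarded variables before reset are thus $O_*(\gamma^c)$ for some $c>0$. By Markov's inequality, a reset or a truncation has probability $O(\gamma^\infty)$ at each step. The guarded and original algorithms therefore coincide up to time $\gamma^{-N}$ with probability $1-O(\gamma^\infty)$.

All expectations in the theorems are of bounded variables, so it suffices to prove the theorems for the guarded algorithm. For that algorithm, the recursions above hold with untruncated $u,z$, up to errors $O_*(\gamma^\infty)$.

### A.3 Averaging

**Lemma 4.** *In the setting of any of the three theorems, let $\gamma T\to\infty$. For $i<j$ and $i'<j'$, the average of $\mathrm E_t[m_{ij}m_{i'j'}]$ over $T$ consecutive iterations is*
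$$\gamma^3\lambda_i\lambda_j\kappa_{ij}\,1_{(i,j)=(i',j')}+o(\gamma^3)$$
*in $L^2$, uniformly in the starting time.*

*Proof.* For any $i,j,k$, let $f_t=(K_t)_{ki}(K_t)_{kj}$ and $\bar f=1_{i=j}\,\gamma\lambda_i\lambda_k/(2a_{ki})$. By (A.2), $f_{t+1}-f_t=O_*(\gamma^{3/2})$ and
$$\mathrm E_t(f_{t+1}-f_t)=-\gamma(a_{ki}+a_{kj})(f_t-\bar f)+o(\gamma^2)\quad\text{in }L^2.$$
Summing shows that the average of $f_t-\bar f$ has $L^2$ norm $O(1/T+\sqrt{\gamma/T})+o(\gamma)=o(\gamma)$.

Now $\mathrm E_t[m_{ij}m_{i'j'}]$ is $\gamma^2$ times a fixed linear combination of such products. Replacing each by its $\bar f$ gives zero for distinct pairs. For equal pairs it gives
$$\gamma^2\sum_k\frac{\lambda_k}{(a_{ki}+a_{kj})^2}\Big(a_{kj}^2\lambda_i\frac{\gamma\lambda_j\lambda_k}{2a_{kj}}+a_{ki}^2\lambda_j\frac{\gamma\lambda_i\lambda_k}{2a_{ki}}\Big)=\gamma^3\lambda_i\lambda_j\kappa_{ij}.\qquad∎$$

## B Proof of Theorem 1

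We use an elementary observation about a scalar linear recursion with contraction factor $1-\zeta$. Perturbations of $L^2$ size $o(\zeta s)$ change its solution by $o(s)$ in $L^2$. So do martingale difference perturbations of size $o(\sqrt\zeta\,s)$.

Keep $\eta=\gamma\varepsilon$. Since $\sigma^2\ge\max(\gamma\varepsilon,\gamma^{3/2},\gamma^2/\varepsilon)$ and $\varepsilon/\gamma^2\to\infty$, we have $s_0=o(\sigma)$ and $\gamma s_0^2=o(\eta\sigma)$. By Lemma 3, the remainders in (A.7) and (A.8) are respectively $o(\sqrt\eta\,\sigma)$ and $o(\eta\sigma)$ in $L^2$. For $i<j$, it follows that
$$(\Theta_t)_{ij}=\sum_{l<t}(1-\eta g_{ij})^{t-1-l}\big(m_{l,ij}-\eta b_{ij}u_{l,i}u_{l,j}\big)+o(\sigma)\tag{B.1}$$
in $L^2$. In the same way, (A.2) gives
$$(K_t)_{ki}=\gamma\sum_{l<t}(1-\gamma a_{ki})^{t-1-l}z_{l,k}u_{l,i}+o(\sqrt\gamma).\tag{B.2}$$

The summands are martingale differences. The two terms in (B.1) are conditionally uncorrelated, because $m$ is odd in $z$. Apply Lemma 4 on blocks of length $\lceil\gamma^{-1}\varepsilon^{-1/2}\rceil$. Within a block, the geometric weights vary by a factor $1+o(1)$, and an incomplete block is negligible. Since $\eta t\to\infty$, the summed conditional covariance matrix of (B.1) is diagonal up to $o(\sigma^2)$ in $L^1$, with entries
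$$\frac{\lambda_i\lambda_j(\eta^2b_{ij}^2+\gamma^3\kappa_{ij})}{2\eta g_{ij}}=\sigma_{ij}^2.$$

The sums (B.2) are uncorrelated, with variances equivalent to $\gamma\lambda_i\lambda_k/(2a_{ki})$. By the Cauchy–Schwarz inequality, their summed conditional covariances with (B.1) are $O(\sqrt\eta\,\sigma)=o(\sqrt\gamma\,\sigma)$ in $L^1$. After normalization, the sums of fourth moments are $O(\gamma)$. Hence (R1) applies.

We have $W_*^TW_t=I+\Theta_t+O(\mu_t)$ and $W_\perp^TW_t=K_tQ_t$, which proves (i). Part (ii) follows from (B.1), together with $Q-I=\Theta+O(\mu)$ and $\Theta+\Theta^T=O(|\Theta|^2)$. These arguments apply equally to (2.2).

For (iii), apply the opening observation to (A.3). The conditional mean of $\gamma F$ is $O_*(\gamma\varepsilon^2\sigma)=o(\gamma s_0)$. Moreover, $2QFQ^T=\varepsilon^2\,b\odot b\odot uu^T+o(\varepsilon^2)$ in $L^2$. The centered parts of the first two terms of (A.3) are $O_*(\gamma s_0)$. Therefore
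$$(S_t)_{ij}=1_{i=j}\frac{\gamma\,\mathrm{Tr}M}2-\gamma\varepsilon_{ij}^2\sum_{l<t}\big(1-\gamma(\lambda_i+\lambda_j)\big)^{t-1-l}u_{l,i}u_{l,j}+o(s_0)$$
in $L^2$. Since $|W_t^TW_t-I|=|S_t|$, taking second moments gives (3.3). ∎

## C Proof of Theorem 2

Here $\mu=O_*(\gamma)$ by Lemma 3. The drift $\gamma P$ is of order $\gamma^3$, so it must be removed by a second correction. Define
$$\mathcal L=\sum_{k,i}\Big(-a_{ki}K_{ki}\frac{\partial}{\partial K_{ki}}+\frac{\gamma\lambda_i\lambda_k}2\frac{\partial^2}{\partial K_{ki}^2}\Big)+\sum_{i\le j}\big(1_{i=j}\gamma\lambda_i\mathrm{Tr}M-(\lambda_i+\lambda_j)S_{ij}\big)\frac{\partial}{\partial S_{ij}}.$$
For a homogeneous polynomial $\psi$ of order 4, Taylor's formula with (A.2) and (A.3) gives
$$\psi=O_*(\gamma^2),\qquad\psi_+-\psi=O_*(\gamma^{5/2}),\qquad\mathrm E_t(\psi_+-\psi)=\gamma\mathcal L\psi+O_*(\gamma^{7/2}).$$

The operator $\mathcal L$ preserves the space of such polynomials that are odd under the $i$th flip. It maps each monomial to a multiple of itself, plus terms of lower degree in $(K,S)$. An odd monomial contains a factor from $K$ or $S$, so this multiple is strictly negative. Thus $\mathcal L$ is invertible on that space, and we can solve $\mathcal L\psi_{ij}=-P_{ij}$.

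Put $\hat Q=(I+\psi)\tilde Q$. By (A.4) and (A.1),
$$\hat Q_+-\hat Q=m\hat Q+O_*(\gamma^2),$$
$$\mathrm E_t(\hat Q_+-\hat Q)=\tfrac12(\mathrm E_tm^2)\hat Q-\chi\gamma^3\hat Q(b\odot\hat Q^T\Lambda\hat Q)+O_*(\gamma^{7/2}).$$

By Burkholder's inequality, $\hat Q$ varies by $O_*(\sqrt\gamma)$ over a block of $\lceil\gamma^{-2}\rceil$ iterations. On each block, Lemma 4 allows us to replace the conditional second moments of $m$ by $\gamma^3$ times those of $\mathcal Z(1)$. Over $O(\gamma^{-3})$ iterations, the absolute block errors sum to $o(1)$ in $L^1$.

The resulting drift and covariance are those of the Itô form of (3.4). The fourth moments of the increments sum to $O(\gamma^3)$. Since $\hat Q$ is bounded, the polynomial coefficients may be cut off outside a ball, and (R2) applies. Finally, $\hat Q-Q=O_*(\gamma)$, so its maximum over these iterations tends to zero in probability. ∎

## D Proof of Theorem 3

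The equality case follows from Theorem 1. For the inequality, it suffices to consider a sequence of step sizes along which $\gamma^{-3/2}\mathrm E|Q_tG_t-I|^2$ has a finite limit. Along it, $Q_tG_t\to I$ in probability. We use the guarded SNL algorithm, with outputs formed from the untruncated inputs. Then $\mu=O_*(\gamma)$.

**Step 1: restriction to a window.** Fix $L>0$, and put $h=\gamma^{3/4}$, $T=\lfloor L/h^2\rfloor$ and $t_0=t-T$. We rename
$$Q_{t_0+l}Q_{t_0}^T,\qquad Q_{t_0}y_{t_0+l},\qquad Q_{t_0}G_t,\qquad\mathcal F_{t_0+l}$$
as $Q_l$, $y_l$, $G$ and $\mathcal F_l$, and shift the other time indices accordingly. The error is now $Q_TG-I$, with $Q_0=I$. The matrix $G$ is measurable with respect to
$$\mathcal G=\mathcal F_0\vee\sigma(y_0,\dots,y_{T-1}).$$

By (A.4), the increments of $e^\varphi Q_l$ are $m_le^\varphi Q_l+O_*(\gamma^2)$, with conditional means $O_*(\gamma^3)$. For $l\le T$, Burkholder's inequality gives first $Q_l-I=O_*(h)$, and then
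$$Q_l=I+\sum_{l'<l}m_{l'}+O_*(\gamma).\tag{D.1}$$
In particular, $y_l=u_l+O_*(\sqrt\gamma)$, and $G\to I$ in probability.

**Step 2: the unobserved part of the input.** Given $\mathcal F_l$, the pair $(y_l,z_l)$ is an invertible linear image of $x_l$. Let $\Sigma_l$ be the conditional covariance of $y_l$, and let $C_l=\mathrm E_l[z_ly_l^T]=MK_lQ_l$. Define
$$\tilde z_l=M^{1/2}(M-C_l\Sigma_l^{-1}C_l^T)^{-1/2}(z_l-C_l\Sigma_l^{-1}y_l).$$
Given $\mathcal F_l$ and $y_l$, this vector is exactly $\mathcal N(0,M)$. Also $\tilde z_l=z_l+O_*(\sqrt\gamma)$.

Let $\tilde m_l$ be $m_l$ with $(u_l,z_l)$ replaced by $(y_l,\tilde z_l)$, and put $Z_l=h^{-1}\sum_{l'<l}\tilde m_{l'}$. The differences $\tilde m_l-m_l$ are martingale differences of size $O_*(\gamma^2)$. Hence (D.1) and (A.1) give
$$Q_l=I+hZ_l+O_*(\gamma),\qquad\Sigma_l=\Lambda+h(\Lambda Z_l-Z_l\Lambda)+O_*(\gamma).\tag{D.2}$$

For $i<j$, put
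$$c_{ij}=\frac{\lambda_i-\lambda_j}{\sqrt{\lambda_i\lambda_j}},\qquad Y_{l,ij}=\frac h{\sqrt{\lambda_i\lambda_j}}\sum_{l'<l}y_{l',i}\,y_{l',j},$$
and let $B$ be the martingale part of $Y$. By (D.2),
$$Y_{l,ij}=c_{ij}h^2\sum_{l'<l}Z_{l',ij}+B_{l,ij}+O_*(\gamma^{1/4}).$$

The increments of $Z$ and $B$ are $O_*(h)$ and conditionally uncorrelated. By Lemma 4 and (R1), the triple $(Z,B,Y)$ converges in the time $\tau=lh^2$ to $(\mathcal Z,\mathcal B,\mathcal Y)$. Here $\mathcal Z$ is as in Theorem 2, $\mathcal B$ is an independent standard Brownian motion, and
$$d\mathcal Y_{ij}=c_{ij}\mathcal Z_{ij}\,d\tau+d\mathcal B_{ij}.\tag{D.3}$$
It remains to show that the full output record reveals no more about $\mathcal Z$ than $\mathcal Y$ does.

**Step 3: change of measure.** Let $f_\Sigma$ be the $\mathcal N(0,\Sigma)$ density, and put
$$D=\prod_{l<T}\frac{f_\Lambda(y_l)}{f_{\Sigma_l}(y_l)}.$$
Then $\mathrm ED=1$. Under $\tilde{\mathbb P}=D\cdot\mathbb P$, the pairs $(y_l,\tilde z_l)$ are independent of each other and of $\mathcal F_0$, with law $\mathcal N(0,\Lambda)\otimes\mathcal N(0,M)$.

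Put $\Gamma_l=\Lambda^{-1}(\Sigma_l-\Lambda)=O_*(h)$. The guard keeps $\Sigma_l$ uniformly positive definite, so
$$\log\frac{f_{\Sigma_l}}{f_\Lambda}(y_l)=\tfrac12\mathrm{Tr}\big[\Gamma_l\Lambda^{-1}(y_ly_l^T-\Lambda)\big]+\Big(\tfrac14\mathrm{Tr}\,\Gamma_l^2-\tfrac12y_l^T\Gamma_l^2\Lambda^{-1}y_l\Big)+O_*(h^3).$$

Substitute (D.2) and sum over $l$. In the first term, the error $O_*(\gamma)$ of (D.2) contributes $O_*(\gamma\sqrt T+\gamma hT)=O_*(\gamma^{1/4})$. The second term has conditional mean $-\frac12h^2\sum_{i<j}c_{ij}^2Z_{l,ij}^2+O_*(h\gamma)$, and its centered part sums to $O_*(h)$. Consequently,
$$\log D=-\sum_{i<j}\sum_{l<T}\Big[c_{ij}Z_{l,ij}(B_{l+1,ij}-B_{l,ij})+\tfrac12h^2c_{ij}^2Z_{l,ij}^2\Big]+o_P(1).$$
By (R3), $D$ converges jointly with $(Z,B,Y)$ to
$$\mathcal D=\exp\Big(-\sum_{i<j}\Big[\int_0^Lc_{ij}\mathcal Z_{ij}\,d\mathcal B_{ij}+\tfrac12\int_0^Lc_{ij}^2\mathcal Z_{ij}^2\,d\tau\Big]\Big).$$

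Conditioning on $\mathcal Z$ shows that $\mathrm E\mathcal D=1$, so the variables $D$ are uniformly integrable. Convergence in probability under $\mathbb P$ therefore implies the same under $\tilde{\mathbb P}$. Moreover, joint limit laws under $\tilde{\mathbb P}$ are those under $\mathbb P$ reweighted by $\mathcal D$.

**Step 4: conditional independence.** Let $\hat Z_{ij}=-G_{ij}/h$ for $i\ne j$, regarded as elements of the compact space $[-\infty,\infty]$. Pass to a subsequence along which $\hat Z$ converges jointly with $(Z,Y,D)$, and call its limit $\hat{\mathcal Z}$.

Under $\tilde{\mathbb P}$, the increments of $Z$ are conditionally centered and Gaussian in the enlarged filtration $\mathcal G\vee\mathcal F_l$. Their conditional covariances are functions of $(K_l,y_l)$. Under $\mathbb P$, these functions are $O_*(h^2)$, and they differ from the covariances given $\mathcal F_l$ by martingale differences. Their partial sums therefore have the same deterministic limits as in Step 2, under both measures.

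Let $\xi$ be any fixed linear combination of entries of $Z$ at finitely many rescaled times. Its summed conditional variance $V$ in the enlarged filtration tends in probability to a constant $v$. Stop the sum just before this variance exceeds $v+1$. The stopped variables $\xi',V'$ equal $\xi,V$ with probability tending to one, and they satisfy
$$\tilde{\mathrm E}\big[e^{\mathrm i\xi'+V'/2}\mid\mathcal G\big]=1.$$
By bounded convergence, $\tilde{\mathrm E}[e^{\mathrm i\xi}\mid\mathcal G]\to e^{-v/2}$ in $L^1$.

The pair $(Y,\hat Z)$ is $\mathcal G$-measurable. Hence, under the reweighted limit law, $\mathcal Z$ is independent of $(\mathcal Y,\hat{\mathcal Z})$. The original limit law has density $1/\mathcal D$ with respect to the reweighted one. By (D.3), this density is a function of $(\mathcal Z,\mathcal Y)$ alone. Bayes' formula then shows that, under the original limit law, the conditional law of $\mathcal Z$ given $(\mathcal Y,\hat{\mathcal Z})$ is its conditional law given $\mathcal Y$.

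**Step 5: the bound.** Since $G\to I$ in probability, (D.2) gives
$$h^{-1}(Q_TG)_{ij}=Z_{T,ij}-\hat Z_{ij}+o_P(1)\qquad(i\ne j).$$
The systems (D.3) are independent for distinct pairs. For $i<j$, Fatou's lemma, Step 4 and (R4) with $q=\lambda_i\lambda_j\kappa_{ij}$ yield
$$\liminf h^{-2}\,\mathrm E(Q_TG)_{ij}^2\ \ge\ \mathrm E\big(\mathcal Z_{ij}(L)-\hat{\mathcal Z}_{ij}\big)^2\ \ge\ \frac{\lambda_i\lambda_j\sqrt{\kappa_{ij}}}{\lambda_i-\lambda_j}\tanh\big((\lambda_i-\lambda_j)\sqrt{\kappa_{ij}}\,L\big).$$
The same bound holds for the entry $(j,i)$. Summing over the off-diagonal entries and letting $L\to\infty$ gives $c_*$. ∎

## References

[1] J.-P. Delmas, F. Alberge, "Asymptotic performance analysis of subspace adaptive algorithms introduced in the neural network literature," *IEEE Trans. Signal Processing*, vol. 46, no. 1, pp. 170–182, 1998.

[2] E. Oja, "Neural networks, principal components, and subspaces," *Int. J. Neural Systems*, vol. 1, pp. 61–68, 1989.

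[3] E. Oja, H. Ogawa, J. Wangviwattana, "Principal component analysis by homogeneous neural networks," Parts I and II, *IEICE Trans. Inform. Syst.*, vol. E75-D, pp. 366–382, 1992.

[4] J.-P. Delmas, V. Gabillon, "Asymptotic performance analysis of PCA algorithms based on the weighted subspace criterion," *Proc. ICASSP*, 2009, pp. 3237–3240.

[5] G. S. Katzenberger, "Solutions of a stochastic differential equation forced onto a manifold by a large drift," *Ann. Probab.*, vol. 19, pp. 1587–1628, 1991.

[6] Z. Li, T. Wang, S. Arora, "What happens after SGD reaches zero loss? A mathematical framework," *Proc. ICLR*, 2022.

[7] F. Pashakhanloo, A. Koulakov, "Stochastic gradient descent-induced drift of representation in a two-layer neural network," arXiv:2302.02563, 2023.

[8] F. Pashakhanloo, "Contribution of task-irrelevant stimuli to drift of neural representations," arXiv:2510.21588, 2025.

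[9] H. J. Kushner, *Approximation and Weak Convergence Methods for Random Processes*, MIT Press, 1984.

[10] A. W. van der Vaart, *Asymptotic Statistics*, Cambridge University Press, 1998.

[11] P. Hall, C. C. Heyde, *Martingale Limit Theory and Its Application*, Academic Press, 1980.

[12] S. N. Ethier, T. G. Kurtz, *Markov Processes: Characterization and Convergence*, Wiley, 1986.

[13] T. G. Kurtz, P. Protter, "Weak limit theorems for stochastic integrals and stochastic differential equations," *Ann. Probab.*, vol. 19, pp. 1035–1070, 1991.

[14] R. E. Kalman, R. S. Bucy, "New results in linear filtering and prediction theory," *J. Basic Eng.*, vol. 83, pp. 95–108, 1961.
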